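# Does width cure a bad start? A rigorous investigation of local minima in batch-normalized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks have bad local minima, but wide, randomly initialized networks are expected to avoid them. We study fully connected ReLU networks with full-batch normalization, with or without skip connections, whose normalization layers start with nonzero shifts. We: (1) determine the limit of small-step gradient descent for any fixed distinct inputs and any fixed depth, at large width and for all but finitely many shift sizes. It is a local minimum that memorizes the examples removed by one round of outlier trimming per layer and fits the rest with an affine function; (2) show that large Gaussian samples have a critical shift, below which enough depth gives zero loss and above which a fixed fraction of the data is fit affinely at every depth; (3) prove, for whitened inputs and squared loss, that gradient flow ends at linear regression already at polynomial width, provided the shifts dominate a logarithmic term and the extent of the data along the regression directions; (4) show that on such data, with frozen scales and a centered readout, no learning rate or momentum leaves the affine regime unless the problem size or training time is exponential in the squared shift.

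## 1 Introduction

Two bodies of theory describe the training of large networks. The first constructs suboptimal local minima at every width (Yun et al., 2019; Ding et al., 2019; Christof & Kowalczyk, 2024). The second proves that gradient descent from a random start reaches zero loss when the width is large (Du et al., 2019; Allen-Zhu et al., 2019). They are usually reconciled by saying that width keeps training away from the bad minima.

Goldblum et al. (2020) put pressure on this account. They proved that ReLU networks inherit the local minima of affine models, and they conjectured that the same loss of expressivity occurs whenever all training examples share an activation pattern. They then stalled MLPs and batch-normalized ResNets by initializing with large biases. Their theorem shows that the minima exist. It does not say whether training converges to them, or whether more width, more depth or a better-tuned optimizer would help.

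We address these questions for fully connected networks with full-batch normalization:

- **Width.** For fixed data and depth, and all but finitely many shift sizes, we identify the local minimum reached by small-step gradient descent at every sufficiently large width. Its loss is that of the best affine model on an explicit subset of the data, which we call the *core* (Theorem 1).

- **Depth.** Each layer removes one shell of outliers from the core. For large Gaussian samples this process has a discontinuous phase transition in the shift (Theorem 2).

- **Size of the shifts.** At infinite width, a trap for Gaussian inputs in $\mathbb R^d$ that survives every depth needs shifts of order $\sqrt d$. For whitened inputs, squared loss and polynomial width, gradient flow is trapped by shifts that depend only logarithmically on the problem size, apart from a term measuring the data along the regression directions (Theorem 3).

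- **Learning rates and momentum.** On the same data, with frozen scales and a centered readout, the trap persists outside the kernel regime. With high probability it lasts exponentially long under every schedule (Theorem 4).

## 2 The infinite-width limit: Which local minimum does gradient descent find?

Proofs that wide networks converge to a bad minimum are scarce. The closest is due to Holzmüller & Steinwart (2022), who treat two-layer networks with zero initial biases on special, essentially one-dimensional distributions. Boursier & Flammarion (2024) obtain the least-squares estimator from two-layer networks with small initialization under a linear data model. For normalized networks, Yang & Littwin (2021) establish kernel dynamics at infinite width, which leaves open what the kernel can fit. We know of no earlier result that identifies a suboptimal limit at arbitrary depth and for arbitrary data.

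Let $x_1,\dots,x_N\in\mathbb R^d$, $N\ge2$, be distinct, and let $X$ have them as columns. For $z\in\mathbb R^N$ with mean $\bar z$, batch normalization (Ioffe & Szegedy, 2015) is the map
$$n(z)=\frac{z-\bar z\mathbf 1}{\sqrt{\|z-\bar z\mathbf 1\|^2/N+\varepsilon}},\qquad \varepsilon>0 .$$
Our network has $L$ hidden layers of width $m$ and $K$ outputs:
$$Z^1=W^1X,\qquad h^l_j=\big(\gamma^l_j\,n(z^l_j)+\beta^l_j\mathbf 1\big)_+,\qquad Z^{l+1}=\alpha Z^l+W^{l+1}H^l,\qquad F=AH^L+c\mathbf 1^\top .$$
Here $z^l_j$ and $h^l_j$ are the rows of $Z^l,H^l\in\mathbb R^{m\times N}$. The constant $\alpha\in\{0,1\}$ selects an MLP or a pre-activation ResNet. We call $\gamma^l_j$ the *scale* and $\beta^l_j$ the *shift* of a unit. All parameters $\theta=(W,\gamma,\beta,A,c)$ are trained, and gradients pass through the batch statistics. The derivative of ReLU at zero is any fixed number in $[0,1]$.

The loss is $\mathcal L(\theta)=\ell(F)=\frac1N\sum_i\ell_i(F_i)$, where $F_i$ is the output on $x_i$. Each $\ell_i$ is $C^2$, has positive definite Hessian, and attains the minimum value $0$. This covers squared loss. Up to an additive constant, it also covers cross-entropy with smoothed labels and one logit pinned to zero.

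We use Gaussian He initialization: the entries of $W^l$ and $A$ are independent $\mathcal N(0,2/\text{fan-in})$, with $\gamma=1$ and $c=0$. The shifts are drawn independently from a boundedly supported law $\nu$ with $\nu(\{0\})=0$ and $\nu((0,\infty))>0$. Its *gap* is
$$b=\min\{|t|:t\in\operatorname{supp}\nu\}.$$
Setting every shift to $20$ gives $b=20$, while $\mathcal U(-50,50)$ gives $b=0$. Both initializations appear in Goldblum et al. (2020).

**Definition 2.1.** For $i\in I\subseteq[N]$, the *leverage* of $i$ in $I$ is
$$\operatorname{lev}_i(I)=\max_a\frac{a(x_i)^2}{\sum_{k\in I}a(x_k)^2},$$
where $a$ ranges over affine functions that do not vanish identically on $I$. The *cores* are
$$I_0=[N],\qquad I_l=\Big\{i\in I_{l-1}:\ \operatorname{lev}_i(I_{l-1})<\frac{1+b^2}{N}\Big\}.$$
We write $S_l$ for the space of vectors in $\mathbb R^N$ that agree on $I_l$ with an affine function of the input. The gap $b$ is *regular* if $(1+b^2)/N$ is not the leverage of any point in any subset.

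Only finitely many gaps are not regular. The first core consists of the points within Mahalanobis distance $b$ of the mean. The cores do not depend on the labels.

**Lemma 1.** *There is $b'<b$ with the following property. Let $\Omega$ be the open set of parameters at which every unit satisfies $|\beta^l_j|>b'|\gamma^l_j|$. On $\Omega$, whatever the weights and the width, the rows of $H^l$ lie in $S_l$ and the rows of $F$ lie in $S_L$.*

*Proof.* A normalized feature can be large only at a point of high leverage, so no unit can place its kink inside the core. See Appendix A.1. ∎

A wide random network uses all of the freedom that remains.

**Lemma 2.** *Let $b$ be regular. At initialization, as $m\to\infty$, the matrix $\frac1m(H^l)^\top H^l$ converges in probability to a matrix $\Lambda_l$ whose range is exactly $S_l$.*

*Proof.* Every point outside the core is cut off by a kink with positive probability. See Appendix A.2. ∎

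The two lemmas describe the same subspace. This lets us follow training for infinite time even though the residual does not vanish.

**Theorem 1.** *Fix the data, the losses, $L$, $\alpha$, $\varepsilon$, and a law $\nu$ with regular gap. For every $\delta>0$ there are $m_0$ and $\eta_0>0$ such that the following holds for all $m\ge m_0$ and all step sizes $0<\eta\le\eta_0/m$. With probability at least $1-\delta$, gradient descent converges to a local minimum $\theta_\infty$ of $\mathcal L$. At this minimum, every example outside $I_L$ has zero loss, and the predictions on $I_L$ are those of the best affine model for $I_L$. In particular,*
$$\mathcal L(\theta_\infty)=\frac1N\min_{a:\,\mathbb R^d\to\mathbb R^K\text{ affine}}\ \sum_{i\in I_L}\ell_i\big(a(x_i)\big),\qquad\text{whereas}\qquad \min_\theta\mathcal L(\theta)=0 .$$

*Proof.* See Appendices A.3 and A.4. ∎

Consider XOR on the four corners of a square, where every leverage is $3/4$. For a regular gap $b>\sqrt2$, very wide networks of any fixed depth converge to a constant prediction. For $b<\sqrt 2$, they fit the data. In general, under squared loss, the limit is suboptimal for almost all labels exactly when the points of $I_L$ are affinely dependent.

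**Remark 2.1 (The gap matters more than the variance).** If $b=0$ and no input equals the sample mean, then $b$ is regular and $I_1$ is empty. Enough width therefore overcomes shifts drawn from $\mathcal U(-50,50)$, while it may never overcome a constant shift of $2$. Normalization is responsible. An unnormalized Gaussian preactivation exceeds any fixed bias with positive probability, but a normalized one is bounded.

**Remark 2.2 (Kernels and outliers).** The proof shows that the tangent kernel changes by a vanishing relative amount during training. Training fails because this kernel is singular. The only examples that receive individual treatment are the outliers. This is an extreme form of the preference for outliers that Doan et al. (2026) report for batch normalization. Qi et al. (2026) study how normalization changes the linear regions of a network.

## 3 Depth: Can more layers empty the core?

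Removing points raises the leverage of those that remain, so one round of trimming can trigger another. Iterated trimming of this kind was analyzed by Dunagan & Vempala (2004) as an algorithm for outlier removal. By Theorem 1, a wide network performs one round per layer.

For Gaussian inputs the process can be solved. Put
$$p(s)=\Pr(\chi^2_d\le s),\qquad q(s)=\Pr(\chi^2_{d+2}\le s),\qquad 1+b_c^2=\min_{s>0}\Big(\frac1{p(s)}+\frac s{q(s)}\Big),$$
and let $s_c$ be a minimizer. Define $s_0=\infty$ and
$$s_{l+1}=q(s_l)\big(1+b^2-1/p(s_l)\big)_+ ,$$
with $s_{l+1}=0$ if $s_l=0$.

**Theorem 2.** *Fix $d$ and $b$, and draw the inputs independently from a nondegenerate Gaussian law. Almost surely, as $N\to\infty$:*

1. *For every fixed $L$, we have $|I_L|/N\to p(s_L)$.*
2. *If $b>b_c$, then for all large $N$, the cores of all depths contain every input within squared Mahalanobis distance $s_c$ of the population mean.*
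3. *If $b<b_c$, there is a depth $L_0(b,d)$ such that $I_{L_0}=\emptyset$ for all large $N$. The least such depth tends to infinity as $b\uparrow b_c$.*

*Proof.* See Appendix A.5. ∎

The fraction of the data that stays in the core at every depth thus jumps from $0$ to at least $p(s_c)$. In the plane, numerical evaluation gives $b_c\approx2.62$ and $p(s_c)\approx0.85$. In the regime of Theorem 1, shifts of $2.6$ let a deep enough network fit any labels. Shifts of $2.7$ leave about $85\%$ of the sample, or more, to a single affine function at every depth.

Large cores do not depend on Gaussianity. The next bound is a version of the volume argument of Dunagan & Vempala (2004).

**Proposition 1.** *Suppose the inputs lie in $\{0,1,\dots,Q\}^d$ and affinely span $\mathbb R^d$. Then for every $L$,*
$$1-\frac{|I_L|}N\le (d+1)\Big(\frac{\log(NQ^2)}{1+b^2}+\frac1N\Big).$$

*Proof.* See Appendix A.6. ∎

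## 4 Finite width: How large must the shifts be?

In high dimension $b_c\sim\sqrt d$. A unit that overcomes a smaller shift must still be unusually well aligned with some input, so a network of moderate width has no such unit at initialization. We show that training does not create one.

In this section and the next, $\ell_i(f)=\frac12\|f-y_i\|^2$ and $K<d$. The inputs are *whitened*: $\sum_ix_i=0$ and $\frac1N\sum_ix_ix_i^\top=I$. They are otherwise arbitrary. Let $M=\frac1N\sum_iy_ix_i^\top$ be the least-squares coefficient matrix, and let $P$ be the projector onto its row space. Set
$$\rho=\max_i\|Px_i\|,\qquad \kappa=\max_i\frac{\|x_i\|}{\sqrt{d-K}} .$$
Thus $\rho$ measures the data along at most $K$ directions. The number $\kappa$ is at least $1$, and it is close to $1$ when the inputs have similar norms and $K\ll d$.

**Theorem 3.** *Initialize as in Section 2 with every shift equal to $b$, and let $\delta\in(0,1)$. There is $C=C(L,\varepsilon,\delta)$ such that if*
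$$m\ge Cd^2\Big(Kb^2+\frac1N\sum_i\|y_i\|^2\Big)\qquad\text{and}\qquad b\ge2\rho+2\kappa\Big(1+\sqrt{2\log(4m^2LN/\delta)}\Big),$$
*then the following holds with probability at least $1-\delta$. Along gradient flow on all parameters, every unit stays active on every example. The flow converges to a local minimum whose predictions are those of linear regression with an intercept.*

*Proof.* While all units are active, training sees the inputs only through $M$. Outside the row space of $M$, each unit therefore keeps pointing in a uniformly random direction. See Appendices A.7 and A.8. ∎

The admissible widths run from a polynomial in $d$ and $b$ up to an exponential in $b^2/\kappa^2$. The minimum is suboptimal whenever $m\ge N$ and the labels are not affine in the inputs. It is an inherited affine minimum of the kind constructed by Goldblum et al. (2020), now reached from a random start.

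**Remark 4.1 (An upper limit on the width is needed).** Suppose that $\|x_i\|^2=d$ for all $i$, and that $b<\sqrt d$ is regular. Every leverage in $[N]$ equals $(d+1)/N$, so $I_1$ is empty. Theorem 1 then gives zero loss at sufficiently large width.

## 5 Learning rates and momentum: Can the optimizer break out?

Theorems 1 and 3 concern *lazy* training, in which parameters move little (Chizat et al., 2019). One might hope that large steps, momentum or feature learning would free the network. However, the symmetry behind Theorem 3 does not require laziness. Rotation invariance has long been used to limit what gradient methods can learn (Ng, 2004), and here it limits which activation patterns they can reach.

We consider the *centered variant* of the network. Its scales are frozen at $1$, and the readout $A$ acts on $H^L$ with the row means subtracted. The shifts remain trainable. This variant still attains zero loss when $m\ge N$ (Appendix A.4).

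Each weight matrix or parameter vector $\vartheta$ may follow any rule
$$\vartheta_{t+1}=\sum_{s\le t}\big(a_{ts}\,\vartheta_s-\eta_{ts}\nabla_\vartheta\mathcal L(\theta_s)\big),\tag{1}$$
with deterministic coefficients that may differ between matrices and vectors. For the shifts we require $\sum_sa_{ts}=1$, which means that they receive no weight decay. Rule (1) includes heavy-ball and Nesterov momentum, weight decay on the weights, and arbitrary layerwise schedules.

**Theorem 4.** *Consider the centered variant, with any width and depth, on the data of Section 4. Let every shift start at $b>\rho$. Let $W^1$ have i.i.d. centered Gaussian entries of any variance, and initialize the other parameters in any way that is independent of $W^1$. Under any rule (1), with probability at least*
$$1-2\,TmLN\exp\Big(-\frac{b^2-\rho^2}{2\kappa^2}\Big),$$
*every unit is active on every example at all steps $t<T$. On this event, the training loss does not fall below that of linear regression at any of these steps.*

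*Proof.* See Appendix A.9. ∎

For example, if $b=20$, $\rho\le8$ and $\kappa\le1.2$, the exponential factor is below $10^{-50}$.

**Remark 5.1 (Minibatches).** On a batch of size $B\ge2$, every entry of $n(z)$ has absolute value below $\sqrt{B-1}$ (Samuelson, 1968). Suppose $B\le b^2+1$. In the centered variant, all units are then active, and each shift is cancelled by the next centering, so its gradient is zero. Minibatch training with rule (1) therefore keeps all units active forever, for any data and any loss. For $b=20$, this covers batches of up to $401$ examples.

## 6 Conclusion

Width does not always keep gradient descent away from bad local minima. For fully connected networks with full-batch normalization and nonzero shifts, we first computed the minimum that small-step training reaches at large width. Second, we showed that depth acts by trimming outliers, with a discontinuous transition on Gaussian data. Third, for whitened data and squared loss, we proved convergence to linear regression over a range of finite widths. Finally, in the centered variant, we showed that this affine regime withstands every learning rate and momentum for exponentially long.

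## A Appendix

We use three elementary properties of $n$. It is bounded, with a bounded and Lipschitz derivative. It maps every subspace $S$ containing $\mathbf 1$ into itself. It maps $S\cap\mathbf 1^\perp$ diffeomorphically onto the open ball of radius $\sqrt N$ in that space.

We also use two properties of leverage: $\operatorname{lev}_i(I)\ge1/|I|$, and $\operatorname{lev}_i(I)\le\operatorname{lev}_i(I')$ whenever $i\in I'\subseteq I$.

### A.1 Proof of Lemma 1

We have $\mathbf 1\in S_0\subseteq S_1\subseteq\cdots$. For $i\in I_{l-1}$, the $i$th diagonal entry of the projector onto $S_{l-1}$ is $\max_{u\in S_{l-1}}u_i^2/\|u\|^2$. This equals $\operatorname{lev}_i(I_{l-1})$, since an optimal $u$ vanishes off $I_{l-1}$. Removing the direction $\mathbf 1$ lowers the entry by $1/N$. Hence
$$\max\big\{|u_i|:\ u\in S_{l-1}\cap\mathbf 1^\perp,\ \|u\|^2\le N\big\}=\sqrt{N\operatorname{lev}_i(I_{l-1})-1}.\tag{2}$$

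If $I_1$ is empty, the lemma is trivial. Otherwise, let $b'$ be the largest value of (2) over $1\le l\le L$ and $i\in I_l$. Then $b'<b$ by the definition of the cores.

The rows of $Z^1$ lie in $S_0$. Suppose $z^l_j\in S_{l-1}$. By (2), at a point of $\Omega$ the vector $\gamma^l_jn(z^l_j)+\beta^l_j\mathbf 1\in S_{l-1}$ has the strict sign of $\beta_j^l$ throughout $I_l$. Its positive part therefore lies in $S_l$. So do the rows of $Z^{l+1}$, or of $F$ when $l=L$. ∎

Let $\mathcal S$ be the space of $K\times N$ matrices with rows in $S_L$. Let $J(\theta)$ be the Jacobian of $F$ computed by the chain rule, with our convention at zero. The same induction, applied to tangent vectors, gives
$$\operatorname{range}J(\theta)\subseteq\mathcal S\qquad(\theta\in\Omega).\tag{3}$$
Indeed, the derivative of $n$ at a point of $S_{l-1}$ preserves $S_{l-1}$, and the ReLU derivatives of a unit are constant on $I_l$.

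### A.2 Proof of Lemma 2

Define
$$\Sigma_1=\tfrac2dX^\top X,\qquad \Lambda_l=\mathbb E\,hh^\top,\qquad \Sigma_{l+1}=\alpha^2\Sigma_l+2\Lambda_l,$$
where $h=(n(z)+t\mathbf 1)_+$ with independent $z\sim\mathcal N(0,\Sigma_l)$ and $t\sim\nu$.

*Convergence.* We claim that the empirical law of the pairs $(z^l_j,\beta^l_j)$ converges weakly, in probability, to $\mathcal N(0,\Sigma_l)\otimes\nu$. The claim implies $\frac1m(H^l)^\top H^l\to\Lambda_l$, because $h$ is bounded and continuous.

For $l=1$, the claim is the law of large numbers. Given the first $l$ layers, the rows of $W^{l+1}H^l$ are independent $\mathcal N(0,\frac2m(H^l)^\top H^l)$ vectors, and the new shifts are independent of them. The empirical average of a bounded Lipschitz function in layer $l+1$ thus has conditional variance $O(1/m)$. Its conditional mean converges to the required limit by the claim for $l$.

*Range.* We argue by induction. Assume that $\operatorname{range}\Sigma_l$ and $\mathbf 1$ together span $S_{l-1}$, as is true for $l=1$. Then $n(z)$ has a positive density on the open ball $\mathbb B$ of radius $\sqrt N$ in $S_{l-1}\cap\mathbf 1^\perp$. The argument of A.1 gives $\operatorname{range}\Lambda_l\subseteq S_l$.

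Conversely, let $\Lambda_lr=0$. By continuity,
$$\sum_ir_i(u_i+t)_+=0\qquad\text{for all }u\in\mathbb B,\ t\in\operatorname{supp}\nu .\tag{4}$$
Take $t>0$ and $u$ near $0$. All terms of (4) are then linear, so $r\perp S_{l-1}$. In particular, $r$ is supported on $I_{l-1}$ and is orthogonal to the affine functions.

Now let $i\in I_{l-1}\setminus I_l$. By regularity, (2) is strictly larger than $b$. Since $\nu$ has no atom at zero, there is a nonzero $t\in\operatorname{supp}\nu$ for which the hyperplane $\{u_i=-t\}$ meets $\mathbb B$.

The inputs are distinct, so the coordinates $u_k$ are distinct linear functionals on $S_{l-1}\cap\mathbf 1^\perp$. As $t\ne0$, no other set $\{u_k=-t\}$ equals this hyperplane. Choose a point of $\mathbb B$ that lies on the hyperplane and in none of the other sets. There, only the $i$th ReLU in (4) is nondifferentiable, so $r_i=0$. This use of kinks follows Du et al. (2019).

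Thus $r$ is supported on $I_l$ and orthogonal to the affine functions, which means $r\perp S_l$. Therefore $\Lambda_l$ has range $S_l$, and so does $\Sigma_{l+1}$. ∎

The limiting preactivation $n(z)_i+t$ vanishes with probability zero. Indeed, $t\neq0$ almost surely, and $n(z)_i$ either has a density or is identically zero.

### A.3 Stability of the tangent kernel

A subscript $0$ denotes a value at initialization. Let $\mathcal B_R$ be the Euclidean ball of radius $R/\sqrt m$ around $\theta_0$. For fixed $R$ and large $m$, it lies in $\Omega$. In A.3 and A.4, constants do not depend on $m$ or $R$.

**Lemma 3.** *There is $C$ such that for each fixed $R$, with probability tending to one, $\|H^l-H^l_0\|_F\le CR$ and $\|J\|\le C\sqrt m$ throughout $\mathcal B_R$. Moreover, $\sup_{\mathcal B_R}\|J-J_0\|/\sqrt m\to0$ in probability.*

*Proof.* With probability tending to one, $A$ and $W^2,\dots,W^L$ have operator norm at most $C$ on $\mathcal B_R$. The rows of $H^l$ are bounded, so $\|H^l\|_F\le C\sqrt m$. Since $n$ and ReLU are Lipschitz, induction on $l$ gives
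$$\|Z^l-Z^l_0\|_F+\|H^l-H^l_0\|_F\le CR .\tag{5}$$

Fix an entry of $F$. Let $D^l$ and $E^l$ be its backpropagated derivatives with respect to $Z^l$ and $H^l$. The only nonzero column of $E^L$ is a row of $A$. With $D^{L+1}=0$, the remaining matrices satisfy
$$E^l=(W^{l+1})^\top D^{l+1}\quad(l<L),\qquad D^l_j=\alpha D^{l+1}_j+T^l_jE^l_j .$$
Here $T^l_j$ is $\gamma^l_j\,n'(z^l_j)^\top$ times the diagonal matrix of ReLU derivatives of the unit. These matrices are bounded, so $\|D^l\|_F,\|E^l\|_F\le C$.

The gradient with respect to $W^l$ is $D^l(H^{l-1})^\top$, where $H^0=X$. The gradient with respect to $A$ consists of a column of $H^L$. The gradients with respect to $\gamma$, $\beta$ and $c$ have norm $O(1)$. Thus $\|J\|\le C\sqrt m$. By (5), it remains to show that $\|D^l-D^l_0\|_F\to0$ uniformly on $\mathcal B_R$.

*Step 1: most local derivatives barely change.* Fix $s>0$. By (5), at most $(CR/s)^2$ units have $\|z^l_j-z^l_{j,0}\|>s$. For large $m$, every other unit satisfies $\|T^l_j-T^l_{j,0}\|\le Cs$, unless one of its initial preactivations is within $Cs$ of zero. By A.2, the limiting fraction of these exceptional units tends to zero with $s$. Hence
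$$\sup_{\mathcal B_R}\ \frac1m\sum_j\|T^l_j-T^l_{j,0}\|^4\to0\quad\text{in probability}.\tag{6}$$

*Step 2: the initial backward signal is spread over the units.* We claim that
$$m\sum_j\|E^l_{j,0}\|^4\quad\text{is bounded in probability.}\tag{7}$$
For $l=L$, this holds because $A_0$ is Gaussian. For $l<L$ we use Gaussian conditioning, as in Yang & Littwin (2021).

Write $W=W^{l+1}_0$, $D=D^{l+1}_0$ and $H=H^l_0$. Let $\Pi$ be the projector onto the column space of $H$. The matrix $D$ depends on $W$ only through $W\Pi$. Put $\tilde W=W(I-\Pi)+W'\Pi$, where $W'$ is an independent copy of $W$. Then $\tilde W$ has the law of $W$ and is independent of $D$, and
$$E^l_0=\tilde W^\top D+\Pi(W-\tilde W)^\top D .$$

Given $D$, the rows of the first term are Gaussian with covariance $\frac2mD^\top D$. With probability tending to one, row $j$ of the second term has norm at most $C\|\Pi e_j\|$. By Lemmas 1 and 2, the nonzero eigenvalues of $H^\top H$ are at least $m/C$, also with probability tending to one. Therefore $\|\Pi e_j\|^2=h_j^\top(H^\top H)^+h_j\le C/m$. This proves (7).

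*Step 3: backward induction.* By (6), (7) and Cauchy–Schwarz,
$$\sup_{\mathcal B_R}\ \sum_j\big\|(T^l_j-T^l_{j,0})E^l_{j,0}\big\|^2\to0\quad\text{in probability}.$$
Also $\|E^l-E^l_0\|_F\le C\|D^{l+1}-D^{l+1}_0\|_F+CR/\sqrt m$. Consequently $\|D^l-D^l_0\|_F\le C\|D^{l+1}-D^{l+1}_0\|_F+o(1)$ uniformly on $\mathcal B_R$. Downward induction on $l$ finishes the proof. ∎

### A.4 Proof of Theorem 1

We run the lazy-training argument (Du et al., 2019; Chizat et al., 2019) inside $\mathcal S$.

The function $\ell$ is strictly convex and attains its minimum, so it is coercive. It has a unique minimizer $F^*$ on $\mathcal S$. In $\mathcal S$, the columns outside $I_L$ are free and those inside are affine in the input. Hence $F^*$ is the prediction described in the theorem.

Given $H^L_0$, the matrix $F_0$ is Gaussian with bounded covariance. Choose $\ell_{\max}$ so that $\ell(F_0)\le \ell_{\max}$ with probability at least $1-\delta/2$. On the closed unit neighborhood of the compact convex set $\{\ell\le \ell_{\max}\}$, the Hessian of $\ell$ lies between two positive multiples of the identity.

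For $F\in\mathcal S$ with $\ell(F)\le \ell_{\max}$, let $e=\ell(F)-\ell(F^*)$, and let $g$ be the projection of $\nabla\ell(F)$ onto $\mathcal S$. Strong convexity and smoothness give
$$\sqrt e/C\le\|g\|\le C\sqrt e .\tag{8}$$

By Lemmas 2 and 3, there is $\lambda>0$, independent of $R$, such that with probability tending to one,
$$\|J^\top v\|^2\ge\|v(H^L)^\top\|_F^2\ge\lambda m\|v\|^2\qquad(v\in\mathcal S,\ \theta\in\mathcal B_R).\tag{9}$$
The first inequality keeps only the derivative with respect to $A$.

*One step.* Suppose that $\theta_t\in\mathcal B_{R/2}$ and $\ell(F_t)\le \ell_{\max}$, and take $\eta m\le1$. By (3), the step is $-\eta J_t^\top g_t$. Its length is at most $C\eta\sqrt m\|g_t\|\le C'/\sqrt m$. For $R\ge 2C'$, the whole step lies in $\mathcal B_R$.

A Lipschitz function of one variable has zero derivative almost everywhere on its zero set. The chain rule is therefore valid almost everywhere along the step, whatever the convention for ReLU at zero. Thus
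$$F_{t+1}-F_t=-\eta\bar JJ_t^\top g_t\in\mathcal S,$$
where $\bar J$ is the average of $J$ along the step. Lemma 3 and (9) give
$$\langle g_t,F_{t+1}-F_t\rangle\le-(\lambda-o(1))\,\eta m\|g_t\|^2,\qquad\|F_{t+1}-F_t\|\le C\eta m\|g_t\| .$$
For small $\eta_0$ and large $m$, the last quantity is at most $1$, and Taylor's theorem yields
$$e_{t+1}\le e_t-\tfrac\lambda2\,\eta m\|g_t\|^2.\tag{10}$$

*All steps.* By (8) and (10), $\sqrt{e_t}-\sqrt{e_{t+1}}\ge\eta m\|g_t\|/C$. The total length of the steps so far is therefore at most $C''\sqrt{\ell_{\max}/m}$, with $C''$ independent of $R$.

Fix $R\ge2\max(C',C''\sqrt{\ell_{\max}})$. Then choose $m_0\ge N$ so that the estimates from Lemmas 2 and 3 hold with probability at least $1-\delta/2$. By induction, all iterates stay in $\mathcal B_{R/2}$. Their path has finite length, so they converge to some $\theta_\infty\in\Omega$. By (8) and (10), $e_t\to0$, so $F(\theta_\infty)=F^*$.

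By Lemma 1, $\theta_\infty$ minimizes $\mathcal L$ over the open set $\Omega$. It is therefore a local minimum.

*The global minimum.* Choose $v$ so that the numbers $v\cdot x_i$ are distinct. Let every row of $W^1$ equal $v$, let $W^l=I$ for $l\ge2$, and let all scales be $1$. Set the shifts below layer $L$ to $\sqrt N$. These units are always active, so every row of $Z^L$ is an increasing affine function of $v\cdot x_i$.

For $j\le N$, choose $\beta^L_j$ so that unit $j$ is active exactly on the $j$ examples with the largest $v\cdot x_i$. Then $H^L$ has rank $N$, and some readout has zero loss. The same construction works for the centered variant, where $c$ absorbs the row means. ∎

### A.5 Proof of Theorem 2

Leverage is invariant under invertible affine maps, so assume $x_i\sim\mathcal N(0,I)$. Write $\bar x_i=(1,x_i)$ and $B(s)=\{i:\|x_i\|^2\le s\}$. Whenever the inverse exists,
$$\operatorname{lev}_i(I)=\bar x_i^\top\Big(\sum_{k\in I}\bar x_k\bar x_k^\top\Big)^{-1}\bar x_i .$$
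By the law of large numbers and monotonicity in $s$, almost surely
$$\frac1N\sum_{k\in B(s)}\bar x_k\bar x_k^\top\to\operatorname{diag}\big(p(s),\,q(s)I\big)\qquad\text{for all }s\in(0,\infty].\tag{11}$$
The map $\Psi(s)=q(s)(1+b^2-1/p(s))_+$ is continuous and nondecreasing, and it vanishes near $0$. Since $s_1=b^2<s_0$, the sequence $s_l$ is nonincreasing.

*Part 1.* We claim that for every $l$ and $\zeta>0$, eventually $B(s_l-\zeta)\subseteq I_l\subseteq B(s_l+\zeta)$. This is trivial for $l=0$.

Suppose it holds for $l$, with $s_l>0$. Then (11) at $s_l$ holds with $I_l$ in place of $B(s_l)$. Hence, uniformly over $i\in I_l$,
$$N\operatorname{lev}_i(I_l)=(1+o(1))\Big(\frac1{p(s_l)}+\frac{\|x_i\|^2}{q(s_l)}\Big).$$
Comparing with $1+b^2$ gives the claim for $l+1$.

If instead $s_l=0$, then $|I_l|=o(N)$. Since every leverage is at least $1/|I_l|$, the core $I_{l+1}$ is eventually empty. This proves the claim, and Part 1 follows.

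*Part 2.* By (11),
$$\limsup_N\max_{i\in B(s_c)}N\operatorname{lev}_i(B(s_c))\le1+b_c^2<1+b^2 .$$
Enlarging a set can only lower leverages. So for all large $N$, the inclusion $B(s_c)\subseteq I_l$ implies $B(s_c)\subseteq I_{l+1}$, for every $l$ at once.

*Part 3.* A positive fixed point of $\Psi$ satisfies $1/p(s)+s/q(s)=1+b^2$, which is impossible for $b<b_c$. Thus $s_l\to0$. Since $\Psi$ vanishes near $0$, we have $s_l=0$ for some finite $l$, and the next core is eventually empty.

At $b=b_c$, the point $s_c$ is fixed by $\Psi$, so $s_L\ge s_c$ for every $L$. Each $s_L$ is continuous in $b$, so it remains positive slightly below $b_c$. By Part 1, the required depth diverges as $b\uparrow b_c$. ∎

We record two further facts. Each leverage is, almost everywhere, either $1$ or a nonconstant rational function of the inputs. So for $N>1+b^2$ the gap is almost surely regular, and Theorem 1 applies. Also, $d\,q(s)=\mathbb E[\chi^2_d;\ \chi^2_d\le s]\le s$ gives $b_c^2\ge d$, while $s=d+d^{2/3}$ gives $b_c^2\le(1+o(1))d$.

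### A.6 Proof of Proposition 1

For $I\subseteq[N]$, express the vectors $\bar x_i$, $i\in I$, in a basis of the lattice $\mathbb Z^{d+1}\cap\operatorname{span}\{\bar x_i:i\in I\}$. Let $\Phi(I)$ be the determinant of $\sum_{i\in I}\bar x_i\bar x_i^\top$ in these coordinates, with $\Phi(\emptyset)=1$. It is a positive integer that does not depend on the basis. Hadamard's inequality gives $\Phi([N])\le(NQ^2)^{d+1}$.

Remove the trimmed points one at a time, round by round. By monotonicity, each has leverage at least $(1+b^2)/N$ when it is removed. There are two cases.

- If the span is unchanged, the matrix determinant lemma shows that $\Phi$ is multiplied by $1-\operatorname{lev}_i\le e^{-(1+b^2)/N}$.
- If the span shrinks, extend a basis of the smaller lattice to a basis of the larger one. The old value of $\Phi$ is then the new value times the square of a nonzero integer, so $\Phi$ does not increase.

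The second case occurs at most $d+1$ times. Since $\Phi\ge1$, the first occurs at most $N(d+1)\log(NQ^2)/(1+b^2)$ times. ∎

### A.7 A symmetry of the affine regime

The *ungated network* is obtained by replacing every ReLU by the identity. Near any parameter at which all of its preactivations are positive, it agrees with the true network on the training set.

For whitened inputs, the ungated network satisfies $n(z^l_j)_i=u^l_j\cdot x_i$, where
$$u^l_j=\frac{g^l_j}{\sqrt{\|g^l_j\|^2+\varepsilon}},\qquad G^1=W^1,\qquad G^{l+1}=\alpha G^l+W^{l+1}\Gamma^lU^l .$$
Here $g^l_j$ and $u^l_j$ are the rows of $G^l,U^l\in\mathbb R^{m\times d}$, and $\Gamma^l=\operatorname{diag}(\gamma^l)$. Its output on $x_i$ is $Vx_i+c'$, with $V=A\Gamma^LU^L$ and $c'=A\beta^L+c$. In the centered variant, $c'=c$. Its loss exceeds that of linear regression by
$$e=\tfrac12\|V-M\|_F^2+\tfrac12\|c'-\bar y\|^2,\tag{12}$$
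where $\bar y$ is the mean label.

Let $\mathcal O$ be the group of orthogonal maps of $\mathbb R^d$ that fix the row space of $M$ pointwise. For $O\in\mathcal O$, the substitution $W^1\mapsto W^1O$ is an isometry of parameter space. It sends each $U^l$ to $U^lO$, preserves (12), and preserves the law of the initialization. It therefore commutes with gradient flow and with rule (1) for the ungated network.

It follows that the law of each $u^l_j$ is $\mathcal O$-invariant at any fixed step of rule (1). The same holds at any fixed arc length along gradient flow, where a path of finite length is continued as a constant.

**Lemma 4.** *Let $u$ be a random vector with $\|u\|<1$ and an $\mathcal O$-invariant law. Then for all $i$ and $\tau>0$,*
$$\Pr\Big(|u\cdot x_i|\ge\sqrt{\rho^2+\kappa^2\tau^2}\Big)\le2e^{-\tau^2/2}.$$

*Proof.* We may write $u=Pu+\|u-Pu\|\,\omega$, where $\omega$ is uniform on the unit sphere of a subspace of dimension $k\ge d-K$. Cauchy–Schwarz gives $|u\cdot x_i|\le\|u\|\sqrt{\rho^2+(\omega\cdot x_i)^2}$. The spherical cap bound $\Pr(\omega_1\ge s)\le e^{-ks^2/2}$ (Ball, 1997) gives $\Pr(|\omega\cdot x_i|>\kappa\tau)\le2e^{-\tau^2/2}$. ∎

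### A.8 Proof of Theorem 3

We analyze gradient flow for the ungated network, and then show that it is also the true flow. Constants depend only on $L$, $\varepsilon$ and $\delta$. Write $Y=Kb^2+\frac1N\sum_i\|y_i\|^2$, and note that $b\ge1$. We choose constants so that the events of Step 1 hold together with probability at least $1-\delta/2$.

*Step 1: initialization.* Markov's inequality gives $e_0\le CY$ and $\|G^l\|_F^2\le Cm$. Standard Gaussian bounds give $\|W^l\|\le C$ for $l\ge2$. We show by induction that
$$Q_l:=\tfrac1m(U^l)^\top U^l\succeq(c_l/d)I$$
for constants $c_l>0$. Put $G^0=0$ and $Q_0=I/d$.

Given the first $l$ layers, $g^{l+1}_j=\alpha g^l_j+\xi_j$ with independent $\xi_j\sim\mathcal N(0,2Q_l)$, and $\operatorname{tr}Q_l\le1$. At least half of the units have $\|g^l_j\|\le C$. Fix such a unit and a unit vector $v$. By Markov's inequality and the bound on a Gaussian density, with probability at least $1/2$,
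$$\|\xi_j\|\le3\qquad\text{and}\qquad|v\cdot g^{l+1}_j|\ge\tfrac14\sqrt{2c_l/d}.$$
Hence the conditional mean of $Q_{l+1}$ is at least $(2c_{l+1}/d)I$ for some constant $c_{l+1}>0$. The expected squared Frobenius distance of $Q_{l+1}$ from this mean is at most $1/m$. As $m\ge Cd^2$, Chebyshev's inequality completes the induction.

For a diagonal sign matrix $\Delta$, the substitution $W^1\mapsto\Delta W^1$, $W^l\mapsto\Delta W^l\Delta$ for $l\ge 2$, preserves the law of the weights and sends $U^L$ to $\Delta U^L$. The mean row $\bar u$ of $U^L$ therefore satisfies $\mathbb E\|\bar u\|^2\le1/m$, and we may assume $\|\bar u\|^2\le c_L/(4d)$. Then for all $v\in\mathbb R^d$ and $a\in\mathbb R$,
$$\tfrac1m\|U^Lv+ab\mathbf 1\|^2\ge v^\top Q_Lv-2\|\bar u\|^2\|v\|^2+\tfrac12a^2b^2 .$$
So the matrix $\Xi=[\Gamma^LU^L,\ \beta^L]$ initially has least singular value at least $2c_*\sqrt{m/d}$, for a constant $c_*>0$.

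*Step 2: convergence.* On the unit ball around $\theta_0$, the matrices $U^l$ and $\Xi$ are $C\sqrt m$-Lipschitz functions of $\theta$ in Frobenius norm. This follows from the recursion in A.7, since row normalization is $\varepsilon^{-1/2}$-Lipschitz and $\|U^l\|_F\le\sqrt m$.

Let $r=C_1\sqrt{dY/m}$, with $C_1$ fixed below. If the constant in the width assumption is large in terms of $C_1$, then $r\le1/4$ and $C\sqrt m\,r\le c_*\sqrt{m/d}$. Within distance $r$ of $\theta_0$, the least singular value of $\Xi$ is then at least $c_*\sqrt{m/d}$. Since $\nabla_Ae=[V-M,\ c'-\bar y]\,\Xi^\top$, we obtain
$$\|\nabla e\|^2\ge 2c_*^2\,(m/d)\,e .$$
While the flow stays in this ball, $e$ decays exponentially and
$$-\tfrac{d}{dt}\sqrt e\ge c_*\sqrt{m/(2d)}\,\|\dot\theta\| .$$
The length of the path is thus at most $C\sqrt{de_0/m}$, which is less than $r$ for large $C_1$. The flow never leaves the ball, and it converges to a point with $e=0$.

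*Step 3: all units stay active.* Put $\tau=\sqrt{2\log(4m^2LN/\delta)}$. Apply Lemma 4 to every unit and every example at the $m$ arc lengths $r/m,2r/m,\dots,r$. With probability at least $1-\delta/2$, we have $|u^l_j\cdot x_i|\le\rho+\kappa\tau$ in all of these cases.

Over an arc of length $r/m$, the number $u^l_j\cdot x_i$ changes by at most $C\sqrt m\cdot\kappa\sqrt d\cdot r/m\le\kappa$. Along the whole path, including its limit, we therefore have
$$|u^l_j\cdot x_i|\le\rho+\kappa(\tau+1)\le b/2 .$$
Also $|\gamma^l_j|\le5/4$ and $\beta^l_j\ge b-1/4$. Every preactivation is thus at least $3b/8-1/4>0$.

So the path is the gradient flow of the true network. Near its limit, the true network is affine on the training set and cannot improve on linear regression. The limit is therefore a local minimum. ∎

### A.9 Proof of Theorem 4

Run rule (1) on the ungated centered network. Its loss (12) does not depend on the shifts, so they all remain equal to $b$.

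Apply Lemma 4 with $\tau^2=(b^2-\rho^2)/\kappa^2$ to each of the $T$ steps, $mL$ units and $N$ examples. With the stated probability, all preactivations $u^l_j\cdot x_i+b$ are positive at all steps $t<T$.

On this event, the true and ungated losses have the same gradient at each of these iterates. By induction, the two runs coincide. The true network is then affine on the training set at each of these steps. ∎

### A.10 Additional comments on scope

Theorem 1 fixes the data and the depth before the width grows, and we do not estimate $m_0$. When it is combined with Theorem 2, the width must be large in terms of the sample.

We do not treat convolutional networks, unnormalized MLPs, or the default initialization with zero shifts. We therefore prove the mechanism proposed by Goldblum et al. (2020) for a related architecture, and we do not account for the values in their tables, several of which are worse than the affine optimum. With trainable scales and large steps, the scales might grow until units reach their kinks. Whether Theorem 4 survives in that setting remains open.
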